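# First Layer or Last: How Wide Must a Neural Operator Be to Transfer Hidden Physics?

Claude

*Autonomous unpublished manuscript*

## Abstract

A neural operator can be transferred to a new physical system by adapting its first layer, as in MetaNO, or its last layer, as is customary in meta-learning. We determine how large the advantage of the first layer can be for periodic semilinear elliptic equations in dimension $d$. The nonlinearity has a small Lipschitz constant, the hidden field lies in $C^s$, and the load lies in $C^t$. First-layer adaptation reaches accuracy $\varepsilon$ with $O(1/\varepsilon)$ channels and $O(\log(1/\varepsilon))$ layers. For the worst nonlinearity, the least number of channels for last-layer adaptation of an unrestricted backbone is
$$\exp\big(\varepsilon^{-\gamma+o(1)}\big),\qquad \gamma=\frac{d}{d+\max(s,t)+\min(s,t,2)}.$$
This holds for affine heads and, in the uniform norm, for one-hidden-layer ReLU heads of fixed size with polynomially bounded pre-activations. For a membrane on a weak one-sided foundation, five channels suffice with first-layer adaptation, while affine heads need a number exponential in a power of $1/\varepsilon$. The upper bound for the last layer rests on a Jackson theorem for the solution map on an infinite-dimensional ball.

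## 1 Introduction

Transfer learning divides a model into a part that is shared between tasks and a part that is fitted to each task. In meta-learning the fitted part is usually the last layer [3, 4]. Zhang et al. [1] argued that for physical systems with hidden parameter fields it should be the first. Their method, MetaNO, shares every layer of a neural operator except the lifting layer.

As a motivating example, consider membranes that obey one mechanical law but have different, unmeasured mass densities $b(x)$. An acceleration field $g(x)$ produces the force $bg$. A task-wise first layer can form this product and pass it to a shared solver. A task-wise last layer receives only features of $g$, computed with no knowledge of $b$.

For equations of the form $F_1[b]\,F_2[u]=g$ with scalar factors and a convergent fixed-point solver, [1] proves that first-layer adaptation is universal at sufficiently large width. Its superiority over last-layer adaptation is supported there by experiments, which leave open whether a better backbone would close the gap. This raises the question: *given the best possible backbone, how many channels does last-layer adaptation need on equations that first-layer adaptation solves easily?*

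We answer it for the semilinear family of Section 3.1. Our **main contributions** are:

- **An exponential separation.** First-layer adaptation needs $O(1/\varepsilon)$ channels for every law in the family. For some law, last-layer adaptation needs $\exp(\varepsilon^{-\gamma+o(1)})$ channels, whatever the backbone. The bound covers affine heads. In the uniform norm it also covers the two-layer ReLU projection used in [1], at any fixed hidden size and with polynomially bounded pre-activations.
- **The exact exponent.** For every law in the family, that many channels suffice with an unrestricted backbone. The separation therefore cannot be improved beyond logarithmic factors in the exponent.
- **An elementary example.** For the law $\lambda u_+$ with small $\lambda$, first-layer adaptation needs five channels and affine heads need exponentially many. The same lower bound applies to the number of measurements used by any adaptation rule that is affine in the data.

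## 2 Background and Related Work

### 2.1 Lower Bounds in Operator Learning

Lanthaler et al. [6] proved polynomial lower bounds for architectures with linear reconstruction, on equations that Fourier neural operators solve efficiently. Lanthaler and Stuart [7] proved exponential parameter bounds for worst-case Lipschitz or differentiable operators. Weihs and Schaeffer [8] extended these to multi-task learning, and observed that their rates do not distinguish separable from concatenated architectures. Schaeffer [9] bounds parameter counts for semilinear equations by means of continuous widths. Our bounds place no restriction on the size of the backbone, and they concern equations that a small network solves when it sees the task first.

### 2.2 Base Model: Implicit Fourier Neural Operators

The implicit Fourier neural operator (IFNO) [2] lifts the load to $\mathbf h(x)=P(x)[x,g(x)]^T+\mathbf p(x)\in\mathbb R^{d_h}$. It then applies the layer
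$$\mathbf h\mapsto \mathbf h+\tfrac1L\,\sigma(W\mathbf h+\mathcal K*\mathbf h+\mathbf c),\qquad \sigma(y)=y_+=\max(y,0),\tag{1}$$
$L$ times, and projects pointwise. A *first-layer model* is an IFNO in which only $P$ and $\mathbf p$ depend on the task. As in the universality proof of [1], these weights may vary with $x$, no Fourier modes are discarded, and the projection is linear.

### 2.3 Last-Layer Adaptation

A *last-layer model of width $d_h$* predicts $Q_{b,x}(H[g](x))$. The shared backbone $H$ is an arbitrary map from loads to fields with values in $\mathbb R^{d_h}$. The head has the form
$$Q_{b,x}=M_0+\sum_{i=1}^{d_Q}\pm\,\sigma(M_i),\tag{2}$$
where the affine functions $M_i$ and the signs may depend arbitrarily on the task $b$ and the point $x$. We require only that predictions be measurable in $x$.

We call (2) a *$(d_Q,B)$-head*, for $B\ge1$, if $|M_i(H[g](x))|\le B$ for all $i\ge1$ and all $b,g,x$. It is *affine* if $d_Q=0$. Since $\sigma$ is homogeneous, (2) includes the projection layer adapted by the MetaLast and ANIL baselines of [1].

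Lee et al. [5] showed that in two-layer networks the first layer can absorb input shifts that the last cannot. Exponential lower bounds for linear predictors on fixed features are known for a single ReLU neuron [11, 12]. Our lower bounds use the spectral and duality methods of communication complexity [13, 14], and remove ReLUs by rational approximation in the manner of [15, 16]. The new step is to make an elliptic equation produce the hard matrix at the optimal scale.

## 3 The Width Needed for Transfer

### 3.1 A Family of Hidden-Physics Tasks

On $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, let $\mathcal Lu=-\Delta u+\int u$. The mean term anchors rigid translations. The inverse $K=\mathcal L^{-1}$ is convolution with a kernel $G$ such that $G,\nabla G\in L^1$. Put $\kappa=\|G\|_{L^1}\ge1$. The tasks are the equations
$$\frac1{b(x)}\big(\mathcal Lu+f(u)\big)=g(x),\tag{3}$$
which have the factorized form studied in [1].

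**Assumption 3.1.** The shared law $f:\mathbb R\to\mathbb R$ satisfies $f(0)=0$ and $\operatorname{Lip}f\le1/(2\kappa)$.

**Assumption 3.2.** For fixed $s,t>0$, the tasks are all $b$ with $\|b-1\|_{C^s}\le1/2$, and the loads are all $g$ with $\|g\|_{C^t}\le1$.

The map $u\mapsto K(bg-f(u))$ contracts the supremum norm by $1/2$. So (3) has a unique solution, and $\|u\|_\infty\le3\kappa$. A function that satisfies the fixed-point equation up to a residual of size $\eta$ lies within $2\eta$ of the solution.

The *uniform error* and the *$L^2$ error* of a model are the suprema, over tasks and loads, of its error in the respective norm. Set
$$\beta=\max(s,t)+\min(s,t,2),\qquad\gamma=\frac d{d+\beta}.$$
Constants $c,C>0$ never depend on $\varepsilon$ or on the model.

Let $V_R$ be the multiplier $\chi(k/R)$, where $\chi$ is smooth, even, equal to $1$ on $[-1,1]^d$ and supported in $[-2,2]^d$. We use the standard supremum-norm estimates
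$$\|V_R\|\le C,\quad\|\mathcal LV_R\|\le CR^2,\quad\|K(I-V_R)\|\le CR^{-2},\quad\|a-V_Ra\|_\infty\le CR^{-s}\|a\|_{C^s}.\tag{4}$$

### 3.2 Adapting the First Layer

The lifting layer absorbs $b$ exactly as in [1], and the shared layers run the Picard iteration. The proof is in Appendix A.

**Theorem 3.3 (First layer).** *Under Assumptions 3.1–3.2, for $0<\varepsilon<1/2$ there is a first-layer model with uniform error at most $\varepsilon$, depth $L\le C\log(1/\varepsilon)$ and width $d_h\le C/\varepsilon$. If $f(u)=\lambda u_+$, width $d_h=5$ suffices.*

### 3.3 Adapting the Last Layer

Intuitively, equation (3) can measure a correlation between the fine structure of $b$ and that of $g$, carry it across the domain, and apply $f$ to it. A last-layer model must reproduce the result from features of $g$ alone. The following theorem is proved in Appendix B.

**Theorem 3.4 (Last layer, lower bound).** *For every $d\ge1$ and $s,t>0$, there are a law satisfying Assumption 3.1 and a constant $c>0$ with the following property. Under Assumption 3.2, let $\varepsilon$ be sufficiently small, and put $n_\varepsilon=c\,\varepsilon^{-\gamma}\log^{1-d}(1/\varepsilon)$.*

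*(a) Every last-layer model with affine heads and $L^2$ error at most $\varepsilon$ has $\log d_h\ge n_\varepsilon$. It is enough that the error be at most $\varepsilon$ in root mean square, over a task and a load drawn independently and uniformly from two finite sets that depend on $\varepsilon$.*

*(b) Every last-layer model with $(d_Q,B)$-heads and uniform error at most $\varepsilon$ satisfies*
$$(d_Q+1)\,\log^3\!\Big(\frac{(d_Q+2)B}{\varepsilon}\Big)\,\log(d_h+2)\ \ge\ n_\varepsilon .$$

No law in the family is substantially harder.

**Theorem 3.5 (Last layer, upper bound).** *Under Assumptions 3.1–3.2, for sufficiently small $\varepsilon$ there is a last-layer model with affine heads, uniform error at most $\varepsilon$, and $\log d_h\le C\varepsilon^{-\gamma}\log^C(1/\varepsilon)$.*

Thus, for the law of Theorem 3.4, the least width for uniform error $\varepsilon$ is $\exp(\varepsilon^{-\gamma+o(1)})$ whenever $d_Q$ and $\log B$ are at most $\varepsilon^{-o(1)}$. Smoothness of the rougher field stops helping at two derivatives. Beyond that point, $f$ couples $b$ and $g$ more strongly than their product does.

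Covering the smoother of the two function classes gives only the exponent $d/\beta$. The improvement to $d/(d+\beta)$ comes from the next result. Let $\mathcal U(p)$ be the solution of $u=p-Kf(u)$. A *polynomial of degree $n$* on $C(\mathbb T^d)$ is a sum of diagonals of bounded multilinear maps, of order at most $n$, with values in $C(\mathbb T^d)$.

**Theorem 3.6 (Jackson theorem).** *Under Assumption 3.1, let $p_0\in C(\mathbb T^d)$, $A>0$ and $0<\delta\le e^{-2}$. There is a polynomial $\mathcal P$ of degree at most $C\delta^{-1}\log^C(1/\delta)$, with $C$ depending only on $d$, such that*
$$\|\mathcal U(p_0+Aq)-\mathcal P(q)\|_\infty\le A\delta\qquad\text{whenever }\|q\|_\infty\le1 .$$

Up to logarithms, this is the rate for a Lipschitz function of one variable. The proof, in Appendix C, borrows the Fejér rounding behind the quantum proof of Jackson's theorem by Drucker and de Wolf [17]. It is also related to quantum estimation of singly nested expectations [18], and $\gamma$ equals the exponent of quantum integration on $C^\beta$ [19]. No quantum result is used.

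## 4 Examples and Consequences

### 4.1 A One-Sided Foundation

The law in Theorem 3.4 has structure at every scale. Against affine heads, a single kink is enough.

**Theorem 4.1.** *There is $\lambda_0=\lambda_0(d)>0$ with the following property. Let $f(u)=\lambda u_+$ with $0<\lambda\le\lambda_0$, and let Assumption 3.2 hold. For sufficiently small $\varepsilon$, every last-layer model with affine heads and $L^2$ error at most $\varepsilon$ has*
$$\log d_h\ge c\,\varepsilon^{-d/(d+s+t)}\log^{1-d}(1/\varepsilon).$$

The proof is in Appendix B.4. By Theorem 3.5, the exponent is sharp when $\min(s,t)\le2$. For Lipschitz densities and loads in the plane, the comparison is five channels against $\exp(\varepsilon^{-1/2+o(1)})$.

### 4.2 Separable Networks and Measurement Counts

Any predictor $\sum_{i\le r}A_i(b,x)B_i(g,x)$ is a last-layer model with affine heads and width $r$. Theorems 3.4(a) and 4.1 therefore bound the rank of MIONet [10] and the number of parameter branches of a multiple neural operator [8], however large their subnetworks are.

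Next, suppose that a new specimen is probed by $M$ fixed real measurements $y_i(b)$, and that the prediction is $\phi_0(g,x)+\sum_iy_i(b)\phi_i(g,x)$. Ridge regression and gradient descent on a squared loss have this form, provided that the adapted parameters enter linearly and that the initialization and hyperparameters are shared. Such a rule is a last-layer model of width $M+1$. On the laws above it needs exponentially many measurements.

By contrast, once the law is known, the first layer can be set from $O(\varepsilon^{-d(1+2/s)})$ exact point values of the response to the single load $g\equiv1$. Indeed, $V_Rb=\mathcal LV_Ru+V_Rf(u)$, and $u$ is uniformly Lipschitz. Take $R\asymp\varepsilon^{-1/s}$ and interpolate $u$ on a mesh of size $c\varepsilon R^{-2}$. By (4), this recovers $b$ to accuracy $O(\varepsilon)$.

## 5 Conclusion

For the family (3), the advantage of first-layer adaptation can be exponential, and its largest possible exponent is $\gamma$. These are statements about approximation, not about the dynamics of meta-training. Some restriction on the head is unavoidable, since a large deep head could run the whole solver on grid values of $g$. We leave open one-hidden-layer heads with $\varepsilon^{-\gamma}$ or more units, ReLU heads under $L^2$ error, and the exact exponent for $\lambda u_+$ when $\min(s,t)>2$.

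## Appendix A. Proof of Theorem 3.3

First suppose that $f(y)=c_0+\sum_{i=1}^kc_i(y-a_i)_+$. Use $2k+3$ channels $v,p_0,q_0,\dots,p_k,q_k$. The lifting layer sets $v=bg$ and the other channels to zero. Write $w_i=p_i-q_i$ and
$$z=K\Big(v-c_0-\sum_{i\ge1}c_iw_i\Big).$$
The shared layer leaves $v$ unchanged and makes the simultaneous updates
$$p_0\leftarrow p_0+\sigma(z-w_0),\qquad q_0\leftarrow q_0+\sigma(w_0-z),$$
$$p_i\leftarrow p_i+\sigma(z-a_i),\qquad q_i\leftarrow q_i+\sigma(w_i)\qquad(i\ge1).$$
This has the form (1) after the weights are multiplied by $L$.

By induction $w_i\ge0$ for $i\ge1$. So one layer replaces $w_i$ by $(z-a_i)_+$ and $w_0$ by $z$. Successive values of $z$ are therefore Picard iterates, and the output $w_0$ has error at most $C2^{-L}$. For $\lambda u_+$ we have $k=1$.

For general $f$, use its piecewise linear interpolant on $[-3\kappa,3\kappa]$ with mesh $\varepsilon/2$, extended by constants. The interpolant has $O(1/\varepsilon)$ kinks and no larger Lipschitz constant. The true solution has residual at most $\varepsilon/4$ in the modified equation, so the two solutions differ by at most $\varepsilon/2$. ∎

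## Appendix B. Proofs of Theorems 3.4 and 4.1

### B.1 Matrix Estimates

Let $X,Y\in\{\pm1\}^n$ be independent and uniform. A *matrix* is a function $M(X,Y)$, and all algebraic operations are entrywise. We use three norms:

- $\|M\|_2=(\mathbb E|M|^2)^{1/2}$.
- $\|M\|_{\rm op}=\sup|\mathbb E[M\,a(X)\,a'(Y)]|$, over $\|a\|_2,\|a'\|_2\le1$.
- $\|M\|_{\mathcal A}$ is the sum of the absolute Walsh coefficients of $M$ in all $2n$ variables. This is a Banach algebra norm and dominates the supremum norm.

Multiplication by a Walsh monomial preserves $\|\cdot\|_{\rm op}$. This fact and the singular value decomposition give
$$\|MZ\|_{\rm op}\le\|M\|_{\mathcal A}\|Z\|_{\rm op},\qquad|\mathbb E[ZM]|\le\sqrt{\operatorname{rank}M}\,\|Z\|_{\rm op}\|M\|_2.\tag{5}$$

Call a real matrix a *hard phase* if it can be written
$$\Theta=\sum_i\omega_iX_iY_i+\Theta_1(X)+\Theta_2(Y)+\Theta_3,\qquad\tfrac15\le\omega_i\le\tfrac\pi8,\quad\|\Theta_3\|_{\mathcal A}\le\tfrac n{200},$$
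with all terms real. The matrix $e^{\mathrm i\omega X_iY_i}$ has operator norm $\max(|\cos\omega|,|\sin\omega|)$, and this norm is multiplicative under tensor products. Hence
$$\|e^{\mathrm i\tau\Theta}\|_{\rm op}\le(\cos\tfrac15)^ne^{n/100}\le e^{-n/100}\qquad(1\le|\tau|\le2).\tag{6}$$

**Lemma B.1.** *Let $U=U_0-\mu(\sin\Theta+E)$ be real, where $\Theta$ is a hard phase, $|E|\le1/8$, $\|U_0\|_{\mathcal A}\le C_0$ and $n^{-C_0}\le\mu\le1$. Let $p,q$ be real matrices of rank at most $r$, with $1\le q\le\Gamma$. Suppose that $|p/q-U|\le\mu/8$ everywhere, or that $q\equiv1$ and $\|p-U\|_2\le\mu/8$. Then $\log r+\log\Gamma\ge n/200$ once $n$ is large in terms of $C_0$.*

*Proof.* In both cases,
$$\mathbb E[(U_0q-p)\sin\Theta]\ge\mu\big(\mathbb E[q\sin^2\Theta]-\tfrac14\mathbb Eq\big)\ge\tfrac\mu4-\tfrac\mu2\mathbb E[q\cos2\Theta].$$
Also $\|p\|_2,\|q\|_2\le C\Gamma$. Applying (5) and (6) to the three correlations gives $\mu\le C\sqrt r\,\Gamma e^{-n/100}$. ∎

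### B.2 Carrying One Number Across the Domain

Fix a small power of two $\delta\le1/80$. Let $\varrho(x)=\operatorname{dist}(x_1,\{1/4,3/4\})$ and $S(x)=\operatorname{sign}\cos2\pi x_1$. The *source region* is $\{2\delta\le\varrho\le3\delta\}$, and the *detector* is $D=\{\varrho\ge5\delta\}$.

Let $N=2^j$ be large. Choose a power of two $m\le C\log N$ with $e^{-\delta m}\le N^{-2d}$. All $o(\cdot)$ terms below refer to $N\to\infty$ and are uniform in the other variables.

Call a function *symmetric* if it is even in $x_1$, changes sign under $x_1\mapsto x_1+1/2$, and is $1/m$-periodic in $x_2,\dots,x_d$. Define
$$\theta(\zeta)=\int_{0<x_1<1/4}(\tfrac14-x_1)\,\zeta(x)\,dx.$$

**Lemma B.2.** *If $\zeta$ is bounded, symmetric, and zero on $\{\varrho\ge4\delta\}$, then $K\zeta=\theta(\zeta)S+O(N^{-2d}\|\zeta\|_\infty)$ on $D$.*

*Proof.* Expand in Fourier series in $x_2,\dots,x_d$. The zero mode $w_0$ of $K\zeta$ is symmetric and solves $-w_0''=\zeta_0$. So $w_0'(0)=0=w_0(1/4)$. Consequently $w_0=\theta(\zeta)S$ on $D$.

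Every other mode $k$ lies in $m\mathbb Z^{d-1}$. Its Green's function in $x_1$ is $\sum_{l\in\mathbb Z}e^{-2\pi|k||y+l|}/(4\pi|k|)$, which is at most $Ce^{-2\pi|k|\delta}$ at distance at least $\delta$. Summing over $k\ne0$ gives $O(e^{-\delta m}\|\zeta\|_\infty)$. ∎

Tile $[\frac14-3\delta,\frac14-2\delta]\times[0,\frac1m]^{d-1}$ by
$$n=\delta N^d/m^{d-1}$$
cubes of side $1/N$. For a smooth $\varphi$ supported in the open unit cube, let $\varphi_i$ be its rescaled copy in the $i$th cube, extended to a symmetric function. These copies have disjoint supports, and $\|\sum_i\pm\varphi_i\|_{C^s}\le CN^s$. If $\varphi\ge0$, then
$$\frac{2\delta^2}n\int\varphi\le\theta(\varphi_i)\le\frac{3\delta^2}n\int\varphi.\tag{7}$$

### B.3 Proof of Theorem 3.4

Constants are chosen in this order: $\delta$, then an amplitude $c_0$ small enough for Assumption 3.2, then a small $\lambda$, and finally a lower bound $j_0$ on $j$.

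**Step 1: the law.** Put $u_j=1/8+10/j$, $\ell=j^{-2}$ and $I_j=[u_j-2\ell,u_j+2\ell]$. Steps 2 and 3 specify scales
$$A\asymp N^{-\beta},\qquad h\asymp A/n,$$
and an odd function $\tilde f$ with $|\tilde f|\le2A$ and $\operatorname{Lip}\tilde f\le2$. Define
$$f_j(u_j+y)=\lambda\big(h\sin(y/h)+\tilde f(y)\big).$$
Let $f=f_j$ on $I_j$ for $j\ge j_0$, let $f=0$ outside $(1/8,1/2)$, and interpolate linearly on the gaps. The gaps next to $I_j$ have length at least $\ell$, while $|f_j|=o(\lambda\ell)$. So $\operatorname{Lip}f\le3\lambda$, and Assumption 3.1 holds.

We will construct tasks $b_X$ and loads $g_Y$. Let $u^0$ solve the equation without the sine term:
$$u^0=K\big(b_Xg_Y-\lambda\tilde f(u^0-u_j)\big).$$
We will show that, for some hard phase $\Theta$,
$$|u^0-u_j|\le\tfrac32\ell,\qquad\sup_x\|u^0(x)\|_{\mathcal A}\le C,\qquad u^0=u_j+h\Theta S+o(h)\ \text{ on }D.\tag{8}$$

**Step 2: the case $\min(s,t)\le2$.** Here $\beta=s+t$, and we take $\tilde f=0$. Choose a nonzero bump $\varphi$ with $\int\varphi=0$, and put $\psi=-\Delta\varphi$. Set
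$$\xi_X=c_0N^{-s}S\sum_iX_i\psi_i,\qquad\eta_Y=c_0N^{-t}\sum_iY_i\psi_i,\qquad b_X=1+\xi_X,\qquad g_Y=u_j+\eta_Y.$$
We have $K\psi_i=N^{-2}\varphi_i$ and $K(S\psi_i)=N^{-2}S\varphi_i$. So $K\xi_X$ and $K\eta_Y$ vanish outside the source region. Moreover,
$$\xi_X\eta_Y=A\sum_iX_iY_i(\psi^2)_i,\qquad A=c_0^2N^{-s-t}.$$
Take $h=8\delta^2(A/n)\int\psi^2$ and $\Theta=\theta(\xi_X\eta_Y)/h$. By (7), $\Theta=\sum_i\omega_iX_iY_i$ with $\omega_i\in[1/4,3/8]$.

Since $u^0=u_j+u_jK\xi_X+K\eta_Y+K(\xi_X\eta_Y)$, the first claim in (8) is immediate and the third follows from Lemma B.2. The second holds because each value $b_Xg_Y(x)$ is bounded and involves at most one pair $(X_i,Y_i)$.

**Step 3: the case $\min(s,t)>2$.** Here $\beta=\max(s,t)+2$. Put $A=c_0N^{-\beta}$, $\Xi(y)=e^{-y^2}$, and
$$\tilde f(y)=A\,\Xi\Big(\frac{y-\ell}A\Big)-A\,\Xi\Big(\frac{y+\ell}A\Big).$$
Choose nonzero bumps $\varphi,\tilde\varphi$ with values in $[0,1]$ and with $\varphi=1$ near $\operatorname{supp}\tilde\varphi$. Choose a smooth symmetric profile $\Pi(x_1)$ with $|\Pi|\le1$, equal to $S$ on the source region and to zero on $\{\varrho\ge4\delta\}$. Set
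$$b_X=1-\frac A{u_j}\sum_iX_i\Delta\varphi_i,\qquad g_Y=u_j-\ell\Pi''-A\sum_iY_i\Delta\tilde\varphi_i,$$
$$Z=\ell\Pi+A\sum_i(X_i\varphi_i+Y_i\tilde\varphi_i).$$
On the support of each $\Delta\varphi_i$ we have $g_Y=u_j$. Thus $b_Xg_Y=u_j-\Delta Z$, and
$$u^0=u_j+Z+w,\qquad w=-K\zeta,\qquad\zeta=\lambda\tilde f(Z+w).$$

We solve for $w$ in the norm $\sup_x\|w(x)\|_{\mathcal A}$. Write $\Xi$ as a Fourier integral and use $\|e^{\mathrm i\tau a}\|_{\mathcal A}\le e^{|\tau|\|a\|_{\mathcal A}}$. This shows that $a\mapsto\Xi(y_0+a)$ is bounded and Lipschitz on $\{\|a\|_{\mathcal A}\le3\}$, uniformly in $y_0\in\mathbb R$. Also $\|Z(x)-\ell\Pi(x)\|_{\mathcal A}\le2A$.

For small $\lambda$, the equation for $w$ is therefore a contraction on the ball of radius $A$. Its solution satisfies
$$\sup_x\|w(x)\|_{\mathcal A}\le C\lambda A,\qquad\sup_x\|\zeta(x)-\lambda\tilde f(Z(x))\|_{\mathcal A}\le C\lambda^2A,\tag{9}$$
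with $C$ independent of $\lambda$. This proves the first two claims in (8).

Since $\tilde f$ is odd, the iteration preserves symmetry, so $\zeta$ is symmetric. On $\{\varrho\ge4\delta\}$ we have $Z=0$, and hence $|\zeta|\le2Ae^{-(\ell/A-1)^2}$, which is smaller than every power of $1/N$. Lemma B.2 now gives the third claim with $\Theta=-\theta(\zeta)/h$.

It remains to choose $h$ so that $\Theta$ is a hard phase. In the $i$th cube, $\tilde f(Z)$ depends only on $(X_i,Y_i)$. Its coefficient of $X_iY_i$ is $-A\Phi_i+o(A)$, where
$$\Phi=\tfrac12\big(\Xi(\varphi-\tilde\varphi)-\Xi(\varphi+\tilde\varphi)\big)\ge0,\qquad\Phi\not\equiv0.$$
Take $h=8\delta^2\lambda(A/n)\int\Phi$. By (7), $-\lambda\theta(\tilde f(Z))/h$ equals $\sum_i\omega_iX_iY_i+\Theta_1(X)+\Theta_2(Y)$, with $\omega_i\in[1/4-o(1),3/8+o(1)]$. By (9), the remainder has $\mathcal A$-norm at most $C\lambda n$, with $C$ independent of $\lambda$. So $\Theta$ is a hard phase when $\lambda$ is small.

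**Step 4: restoring the sine.** Let $u$ solve (3) with the law $f_j$. The residual estimate gives $\|u-u^0\|_\infty\le2\kappa\lambda h$. Hence $u$ takes values in $I_j$, and it is also the solution for $f$. Subtracting the two equations gives
$$\Big\|u-u^0+\lambda hK\sin\frac{u^0-u_j}h\Big\|_\infty\le6\kappa^2\lambda^2h.$$
By (8), the sine equals $S\sin\Theta+o(1)$ on $D$. Since $G\in L^1$, the quantity $\sup_x\int_{D^c}|G(x-y)|\,dy$ tends to zero with $\delta$. Finally, $KS=\frac12(\frac1{16}-x_1^2)\ge\frac1{64}$ for $|x_1|\le1/8$.

With the constants chosen in the stated order, every $x$ with $|x_1|\le1/8$ therefore satisfies
$$u(x)=u^0(x)-\mu(\sin\Theta+E),\qquad\mu=\lambda h\,KS(x),\qquad|E|\le\tfrac18 .$$
Thus Lemma B.1 applies to $U=u(x)$.

Let $N$ be the largest power of two with $N^{d+\beta}\le c/\varepsilon$. For small $c$, we have $\varepsilon\le\mu/16$ at all these points, and
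$$n\ge c'\varepsilon^{-\gamma}\log^{1-d}(1/\varepsilon).$$

**Step 5: affine heads.** The slab $|x_1|\le1/8$ has measure $1/4$. So it contains a point where the root mean square error over $(X,Y)$ is at most $2\varepsilon$. The prediction at that point is a matrix of rank at most $d_h+1$. Lemma B.1 with $q\equiv1$ proves (a).

**Step 6: ReLU heads.** Newman's theorem [16] states the following. For $\nu\ge5$ and $P(y)=\prod_{i=0}^{\nu-1}(y+e^{-i/\sqrt\nu})$,
$$\Big||y|-y\,\frac{P(y)-P(-y)}{P(y)+P(-y)}\Big|\le3e^{-\sqrt\nu}\qquad(|y|\le1).$$
The denominator is an even polynomial with nonnegative coefficients. On $[-1,1]$ it lies between $2P(0)\ge e^{-\nu^{3/2}/2}$ and $2^{\nu+1}$.

Fix $x=0$, and put $\Lambda=\log((d_Q+2)B/\varepsilon)$ and $\nu=\lceil C\Lambda^2\rceil$. Using $\sigma(y)=(y+|y|)/2$, replace each ReLU in (2) by this approximant, rescaled to $[-B,B]$. The prediction changes by at most $\varepsilon$. Clearing denominators writes the result as $p/q$, with $1\le q\le\exp(Cd_Q\Lambda^3)$.

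Each $M_i(H[g_Y](x))$ is a matrix of rank at most $d_h+1$. A polynomial of degree $\nu+1$ in such a matrix has rank at most $(d_h+2)^{\nu+1}$, and signs that depend on $X$ do not change ranks. So $p$ and $q$ have rank at most
$$(d_Q+1)(d_h+2)^{d_Q(\nu+1)+1}.$$
Since $|p/q-U|\le2\varepsilon\le\mu/8$, Lemma B.1 proves (b). ∎

### B.4 Proof of Theorem 4.1

Use $\xi_X,\eta_Y,h,\Theta$ from Step 2. That construction is valid for all $s,t$.

Choose a smooth function $u_*(x_1)$ that is zero for $|x_1|\le1/8$, negative elsewhere, and constant for $|x_1|\ge3/16$. Scale it so that $g_*=\mathcal Lu_*$ has $\|g_*\|_{C^t}\le1/4$. For real $|y|\le2n$, take
$$b_X=1+\xi_X,\qquad g_{Y,y}=g_*+\eta_Y-hy,\qquad z=\Theta-y,$$
and let $u^0=K(b_Xg_{Y,y})$.

Since $g_*$ is constant on the source region, the computation in Step 2 gives $u^0=u_*+hz+o(h)$ for $|x_1|\le3/16$. Elsewhere $u^0<0$ for large $N$. The set $\{-4nh\le u_*<0\}$ has measure $o(1)$, because $nh\to0$. Therefore
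$$\|u^0_+\|_\infty\le h(1+|z|),\qquad\int u^0_+=h\big(\tfrac14z_++o(1+|z|)\big).$$
The residual estimate gives $\|u-u^0\|_\infty\le2\kappa\lambda\|u^0_+\|_\infty$. Integrating (3) after multiplying by $b_X$, we obtain
$$\int u=\int b_Xg_{Y,y}-\lambda h\big(\tfrac14z_++E\big),\qquad|E|\le(2\kappa\lambda+o(1))(1+|z|).\tag{10}$$

Fix a real Schwartz function $\rho$ with $\rho(0)=1$ and spectrum in $1\le|\tau|\le2$. Put $\Psi=\rho''$, so that $\int\Psi(z)z_+\,dz=1$. By (6), $\|\Psi(\Theta-y)\|_{\rm op}\le Ce^{-n/100}$. Define
$$J(y)=\mathbb E\Big[\Psi(\Theta-y)\int u\Big].$$
The first term of (10) has bounded $\mathcal A$-norm, so its contribution to $J$ is exponentially small. Since $|\Theta|\le n$, integration in $y$ covers all $|z|\le n$. Hence, for $\lambda\le\lambda_0(d)$ and large $N$,
$$\Big|\int_{-2n}^{2n}J(y)\,dy\Big|\ge\frac{\lambda h}8 .$$

For each $x$ and $y$, an affine-head prediction $\tilde u(x)$ has rank at most $d_h+1$. The $L^2$ error bound gives $|\int\tilde u-\int u|\le\varepsilon$ and $\int\|\tilde u(x)\|_2\,dx\le C$. So (5) yields
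$$|J(y)|\le\varepsilon\,\mathbb E|\Psi(\Theta-y)|+C\sqrt{d_h+1}\,e^{-n/100}.$$
Integrating in $y$,
$$\lambda h/8\le\varepsilon\|\Psi\|_{L^1}+Cn\sqrt{d_h+1}\,e^{-n/100}.$$
Take $N$ to be the largest power of two with $N^{d+s+t}\le c/\varepsilon$. The first term on the right is then at most $\lambda h/16$, and $\log d_h\ge c'n$ follows. ∎

## Appendix C. Proofs of Theorems 3.5 and 3.6

### C.1 Composition with Lipschitz Functions

Let $F$ map the unit ball of $C(\mathbb T^d)$ to $C(\mathbb T^d)$, and put $\|F\|=\sup_q\|F(q)\|_\infty$. Let $E_n(F)$ be the distance from $F$ to the polynomials of degree $n$. For $1/2\le\alpha<1$, define the norm
$$|F|_\alpha=\max\Big\{\|F\|,\ \sup_{n\ge1}n^\alpha E_n(F)\Big\}.$$
Degrees add under pointwise products. A bounded linear operator on $C(\mathbb T^d)$ does not raise degrees, and it multiplies $|F|_\alpha$ by at most its norm. Scalar functions of $q$ are regarded as constant in $x$.

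**Lemma C.1.** *Let $|F|_\alpha\le1$ and $\tau\ge1$. There is a polynomial $F_\tau$ with $\|F-F_\tau\|\le2/\tau$ and the following property. Let $\psi_x(y)$ and its $y$-derivatives be continuous in $(x,y)$, with $|\partial_y^i\psi_x|\le B\tau^i$ for all $i\ge1$. Then, for every integer $\nu\ge0$, the map $\psi(F_\tau)$ is within $CB2^{-\nu}$ of a polynomial of degree at most*
$$C\tau^{1/\alpha}\big((1-\alpha)^{-1}+\nu\big).$$
*The constant $C$ is absolute.*

*Proof.* Choose $P_j$ of degree $2^j$ with $\|F-P_j\|\le2\cdot2^{-j\alpha}$. Let $J\ge0$ be minimal with $2^{J\alpha}\ge\tau$, and put $F_\tau=P_J$. With $Q_0=P_0$ and $Q_j=P_j-P_{j-1}$, we have $F_\tau=\sum_{j\le J}Q_j$ and $\tau\|Q_j\|\le6\cdot2^{(J-j)\alpha}$. Set
$$m_j=\lceil12e\,2^{(J-j)\alpha}\rceil+J-j+\nu,\qquad\delta_j=\frac{(\tau\|Q_j\|)^{m_j}}{m_j!}\le2^{-m_j}\le2^{-(J-j)-\nu}.$$

Fix $q$ and $x$, so that each $Q_j$ is a number. Let $\mathcal S_j$ be translation by $Q_j$, and let $\mathcal T_j=\sum_{i<m_j}Q_j^i\partial_y^i/i!$. Write $[\psi]=\sup_{i\ge1}\tau^{-i}\|\psi^{(i)}\|_\infty$. Taylor's theorem gives
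$$\big\|((\mathcal S_j-\mathcal T_j)\psi)^{(i)}\big\|_\infty\le\delta_j\tau^i[\psi]\qquad(i\ge0).$$
In particular, $[\mathcal T_j\psi]\le(1+\delta_j)[\psi]$. Translations preserve the supremum norm, so telescoping yields
$$\|\mathcal S_0\cdots\mathcal S_J\psi-\mathcal T_0\cdots\mathcal T_J\psi\|_\infty\le B\sum_j\delta_j\prod_i(1+\delta_i)\le2e^2B2^{-\nu}.$$
At $y=0$, the first term is $\psi(F_\tau)$. The second is a polynomial in $q$ of degree at most $\sum_j2^jm_j\le C2^J((1-\alpha)^{-1}+\nu)$. ∎

**Lemma C.2.** *If $\phi_x(y)$ is jointly continuous, is $1$-Lipschitz in $y$, and vanishes at $y=0$, then $|\phi(F)|_\alpha\le C(1-\alpha)^{-1}|F|_\alpha$.*

*Proof.* By rescaling, assume $|F|_\alpha=1$. Fix a Schwartz function $\rho$ with integral one and spectrum in $[-1,1]$, and let $\psi_x=\phi_x*\tau\rho(\tau\,\cdot)$. Then $|\psi-\phi|\le C/\tau$, and Bernstein's inequality gives $|\partial_y^i\psi|\le C\tau^{i-1}$.

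Lemma C.1, with $B=C/\tau$ and $\nu=0$, shows that $E_n(\phi(F))\le C/\tau$ whenever $n\ge C\tau^{1/\alpha}/(1-\alpha)$. This proves the bound for $n\ge C/(1-\alpha)$. For smaller $n$, use $\|\phi(F)\|\le1$. ∎

### C.2 Proof of Theorem 3.6

Put $u_0=\mathcal U(p_0)$ and $w=(\mathcal U(p_0+Aq)-u_0)/A$. Then $w=q+T\phi(w)$, where
$$T=-K/\kappa,\qquad\phi_x(y)=\kappa\,\frac{f(u_0(x)+Ay)-f(u_0(x))}A.$$
Here $\|T\|\le1$ and $\operatorname{Lip}\phi_x\le1/2$. It suffices to approximate $w$ within $\delta$. Set $\Lambda=\log(1/\delta)$ and $\alpha=1-1/\Lambda$.

**Step 1: freezing the coarse scales.** Let $\Sigma$ sample a function on a uniform grid of $r=R^d$ points, and let $\mathcal I$ be multilinear interpolation. Since $\nabla G\in L^1$, the operator $T'=T-\mathcal I\Sigma T$ has norm at most $C/R$. Take $R=\lceil C_1\Lambda\rceil$ with $C_1$ large, so that in particular $\|T'\|\le1/2$.

For $\mathbf c\in[-8,8]^r$, define
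$$w_{\mathbf c}=q+\mathcal I\mathbf c+T'\phi(w_{\mathbf c}),\qquad\Phi_{\mathbf c}=\Sigma T\phi(w_{\mathbf c}).$$
In the supremum norms, $w_{\mathbf c}$ is $4/3$-Lipschitz in $\mathbf c$, and $\Phi_{\mathbf c}$ is $2/3$-Lipschitz. Also $\|w_{\mathbf c}\|\le12$ and $|\Phi_{\mathbf c}|_\infty\le6$. The vector $\mathbf c^*=\Sigma T\phi(w)$ lies in $[-1,1]^r$ and satisfies $w_{\mathbf c^*}=w$ and $\Phi_{\mathbf c^*}=\mathbf c^*$.

By Lemma C.2 and the choice of $C_1$, the Picard iterates for $w_{\mathbf c}$, started at zero, obey
$$|w^{(l+1)}|_\alpha\le9+\tfrac12|w^{(l)}|_\alpha.$$
They converge uniformly, so $|w_{\mathbf c}|_\alpha\le18$. Each coordinate of $\Phi_{\mathbf c}$ then has $|\cdot|_\alpha$-norm at most $C_2\Lambda$.

**Step 2: finding the coarse scales.** Let $n$ be an even integer of size $C_3r\Lambda/\delta$, with $C_3$ large. For the nodes $y_k=-8+16k/n$, $0\le k<n$, define the Fejér weights
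$$\psi_k(y)=\left(\frac{\sin(n\pi(y-y_k)/16)}{n\sin(\pi(y-y_k)/16)}\right)^2.$$
They are nonnegative, sum to one, and satisfy $|\psi_k^{(i)}|\le n^i$ by Bernstein's inequality. For $|y|\le7$ we have $\psi_k(y)\le\min\{1,C(n|y-y_k|)^{-2}\}$. Hence
$$\sum_k\psi_k(y)\,|y-y_k|\le C\,\frac{\log n}n.$$

Apply Lemma C.1 to each $\Phi_{\mathbf c,i}/(C_2\Lambda)$, with $\tau=C_2\Lambda n$. After rescaling, we obtain polynomials $\tilde\Phi_{\mathbf c,i}$ within $2/n$ of $\Phi_{\mathbf c,i}$. Since $\log\tau=O(\Lambda)$, we have $\tau^{1/\alpha}\le C\tau$. Thus each $\psi_k(\tilde\Phi_{\mathbf c,i})$ is within $C2^{-\nu}$ of a polynomial of degree at most $C\tau(\Lambda+\nu)$.

For fixed $q$, run a Markov chain on $\{y_k\}^r$ from $\mathbf c_0=0$. Given $\mathbf c_l$, draw the coordinates of $\mathbf c_{l+1}$ independently, giving the $i$th the value $y_k$ with probability $\psi_k(\tilde\Phi_{\mathbf c_l,i}(q))$. Then
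$$\mathbb E|\mathbf c_{l+1}-\mathbf c^*|_\infty\le\tfrac23\,\mathbb E|\mathbf c_l-\mathbf c^*|_\infty+Cr\,\frac{\log n}n.$$
After $l=O(\Lambda)$ steps, the expected error is at most $\delta/4$.

For each state $\mathbf c$, choose a polynomial $\tilde w_{\mathbf c}$ of degree $O(1/\delta)$ within $\delta/6$ of $w_{\mathbf c}$. Then $\|\mathbb E\tilde w_{\mathbf c_l}-w\|\le\delta/2$.

**Step 3: replacing probabilities by polynomials.** The expectation $\mathbb E\tilde w_{\mathbf c_l}$ is a finite sum over paths, each weighted by a product of $rl$ Fejér weights. Replace every Fejér weight by a polynomial within $\eta$ of it. The path weights change by at most $(1+n\eta)^{rl}-1$ in $\ell^1$.

Take $\eta=c\delta/(nrl)$, which requires only $\nu=O(\Lambda)$. Since $\|\tilde w_{\mathbf c}\|\le13$, the additional error is at most $\delta/2$. The resulting polynomial has degree at most
$$Crl\,\tau\Lambda+C/\delta\le C\delta^{-1}\Lambda^C.\qquad∎$$

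### C.3 Proof of Theorem 3.5

Let $a$ denote the smoother of $b$ and $g$, and let $a'$ denote the other. The solution of (3) is $\mathcal U(K(aa'))$. Put $N=\lceil\varepsilon^{-1/(d+\beta)}\rceil$.

The product $(a-V_Na)\,V_{N/4}a'$ has no frequencies with $|k|_\infty\le N/2$. Splitting $a'$ into $V_{N/4}a'$ and the remainder, (4) gives
$$\|K((a-V_Na)a')\|_\infty\le CN^{-\max(s,t)}\big(N^{-2}+N^{-\min(s,t)}\big)\le CN^{-\beta}.$$

The functions $V_Na$ form a bounded set in a space of dimension $O(N^d)$. Cover this set in the supremum norm, to accuracy $N^{-\beta}$, by $\exp(CN^d\log N)$ centers. Assign to each $a$ a center $a_0$ within that distance of $V_Na$.

Choose $M\le\varepsilon^{-C}$ such that $\|K((a-V_Ma)a')\|_\infty\le\varepsilon/4$. For $A=CN^{-\beta}$ with $C$ large enough, the function
$$q=K\big((V_Ma-a_0)a'\big)/A$$
lies in the unit ball.

Apply Theorem 3.6 with $p_0=K(a_0a')$ and $\delta=\varepsilon/(2A)\asymp N^{-d}$. Since $\mathcal U$ is $2$-Lipschitz, $\mathcal P(q)$ is within $\varepsilon$ of the solution.

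For fixed $(a_0,a',x)$, the value $\mathcal P(q)(x)$ is a polynomial of degree at most $CN^d\log^CN$ in the $O(M^d)$ real Fourier coefficients of $V_Ma$. Expand it in monomials, multiply by the indicator that $a$ is assigned to $a_0$, and sum over the centers. The approximation becomes
$$\sum_{i=1}^{d_h}A_i(a)\,B_i(a',x),\qquad\log d_h\le CN^d\log N+CN^d\log^CN\,\log M\le C\varepsilon^{-\gamma}\log^C(1/\varepsilon).$$
The factors that depend on $g$ are the shared features, and those that depend on $b$ are the coefficients of an affine head. ∎
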